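\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\enc}{\mathrm{enc}}
\renewcommand{\sec}{\mathrm{sec}}

\title{The Exact Number of Workers for Linear Analog Secure Distributed Matrix Multiplication with Large Outer Partitions}
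\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many workers are needed for linear secure distributed matrix multiplication over the real and complex numbers when the outer partition is large compared to the number of colluding workers. With $K$ row blocks, $L$ column blocks, $X \geq 2$ colluding workers and no stragglers, the minimum is exactly $(K+1)(L+1)+(X-1)^2$ whenever $K,L>(X-1)^4$. The lower bound holds for all encodings and decodings with scalar coefficients and for every finite leakage level. It also holds for perfect security over finite fields. For all $K,L \geq 2X-2$, we attain this number with a scheme that uses only real arithmetic, and we tolerate up to $\max\{K,L\}$ stragglers by raising the recovery threshold by one. The noise variance and the decoding coefficients are polynomial in the number of workers when $X$, the leakage level and the number of stragglers are fixed.
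\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), a user obtains the product of two matrices from $N$ workers while hiding the factors from any $X$ of them \cite{chang}. Makkonen and Hollanti \cite{analog} developed SDMM for floating point data by combining Gaussian noise with interpolation at roots of unity. Suppose that the first factor is split into $K$ row blocks and the second into $L$ column blocks. Their complex versions of the GASP \cite{gasp} and A3S \cite{kakar} schemes then decode from
\begin{equation*}
    2KL+2X-1 \quad\text{and}\quad (K+X)(L+1)-1
\end{equation*}
responses, respectively. They handle real matrices by \emph{complexification}, which packs two real blocks into one complex block. This raises the two recovery thresholds to
\begin{equation}\label{eq:source}
    2KL+K+3X-2 \quad\text{and}\quad (K+X)(L+1)+X-1.
\end{equation}

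We ask how far these thresholds can be lowered. The analog setting could affect the answer in either direction. A scheme is allowed to leak some information, which might save workers. It should also be numerically stable and, for real data, use real arithmetic, which might cost workers. We show that for linear schemes with large $K$ and $L$ and no stragglers, neither effect occurs.

\subsection{Contributions and Related Work}

Throughout the paper $X \geq 2$, and we write
\begin{equation*}
    a = X-1, \qquad N_0 = (K+1)(L+1)+a^2.
\end{equation*}
Our main result, \cref{thm:lower}, is that every linear scheme with $K,L>a^4$ has recovery threshold at least $N_0$. We assume nothing about the structure of the generator matrices, the number of random matrices or their distribution. The bound also applies to the complexified schemes of \cite{analog}. Conversely, for $K,L \geq 2a$, \cref{thm:upper} gives a real scheme with $N_0$ workers, and one with recovery threshold $N_0+1$ that tolerates any given number $S \leq \max\{K,L\}$ of stragglers. As in \cite{analog}, the amplification of errors is polynomial in $N$ for fixed $X$, $S$ and leakage, although our exponents are larger in general. For the parameters $K=L=S=4$ and $X=3$ used in the experiments of \cite{analog}, the threshold drops from $43$ and $37$ in \eqref{eq:source} to $30$.

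The closest lower bounds for linear schemes are $KL+\max\{K,L\}+2X-1$, proved in \cite{framework} when the noise is encoded with MDS codes, and $KL+K+L$, proved by D'Oliveira \emph{et al.} \cite{function} without that assumption. The latter paper finds the optimum for $X=1$ and leaves a gap of two workers for $X=2$. \Cref{thm:lower} closes this gap for all $K,L\geq 2$, and it shows that for large $K$ and $L$ a term quadratic in $X$ is unavoidable. Byrne, D'Oliveira and Tait \cite{byrne} proved the bound $KL+(KLX^2)^{1/3}$ for the smaller class of integer degree tables.

The number $N_0$ first appeared as an upper bound in the cyclic-addition tables (CAT) of Hofmeister, Bitar and Wachter-Zeh \cite{cat}. These use roots of unity and reach $N_0$ when $K,L\geq X$ and $a$ is coprime to $K+1$ and $L+1$. Our construction generalizes theirs. We read their evaluation points as the intersection of two curves and then vary the curves. This removes the coprimality condition, and we add a real form and straggler tolerance. For comparison, the degree table $\mathsf{SHIFT}_{1,X}$ of \cite{byrne} has threshold $N_0+X-1$.

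The lower bound rests on an estimate for the dimension of a triple product of codes. Its proof removes one coordinate at a time, an idea taken from the reduction of Steiner bundles at unstable hyperplanes \cite{valles,arrondo}. Codes with small products were studied in \cite{mirandola}. Our decoder is a sum of residues on a surface, a tool used for codes in \cite{couvreur}.

\subsection{Organization}

\Cref{sec:prelim} states the two tools that we need, and \cref{sec:linear} describes linear SDMM in terms of codes. We prove the lower bound in \cref{sec:lower}. The construction is given over the complex numbers in \cref{sec:complex}, and it is made real and analyzed in \cref{sec:real}. The appendix contains the proofs of the estimates on products of codes and on the evaluation points.

\section{Preliminaries}\label{sec:prelim}

We write $[i,j]=\{i,\dots,j\}$ and $[n]=[1,n]$. A \emph{code} is a subspace of $\FF^N$ for some field $\FF$, and $\cU|_T$ is the restriction of the code $\cU$ to the coordinates in $T$. Vectors are multiplied coordinatewise, and $\cU\cS$ is the span of all products $us$ with $u \in \cU$ and $s\in\cS$. A polynomial has \emph{bidegree} $(i,j)$ if its degrees in $x$ and $y$ are $i$ and $j$.

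\subsection{Products of Codes}

We call a pair of codes $(\cU,\cS)$ \emph{nonsingular} if $us \neq 0$ for all nonzero $u\in\cU$ and $s\in\cS$. The next proposition says that if $\cU\cS$ is only slightly larger than $\cU$, then $\cU\cU\cS$ is small. It is proved in the appendix. Let
\begin{equation*}
    \Psi(d,\mu)=\sum_{j=0}^{d-1}\max\{\mu-j,0\}.
\end{equation*}

\begin{proposition}\label{prop:product}
Let $(\cU,\cS)$ be a nonsingular pair with $\dim \cU=d$ and $\dim\cS=X\geq 3$. Put $m=\dim\cU\cS-d$, $\rho=\lfloor m/a\rfloor$ and $\mu=m-\rho$. Then
\begin{equation*}
    \dim \cU\cU\cS \leq (\rho+1)d+\Psi(d,\mu)+(X-2)m.
\end{equation*}
\end{proposition}

Both $\rho$ and $\mu$ are nondecreasing functions of $m$, and $\mu \geq (X-2)\rho$.

\subsection{Sums of Residues}

The following Euler--Jacobi formula is the global residue theorem \cite[Chapter~5]{gh} for the form $h\,dx\wedge dy/(pq)$ on $\mathbb{P}^1\times\mathbb{P}^1$. By B\'ezout's theorem, its hypothesis implies that the curves $p=0$ and $q=0$ meet transversally and do not meet at infinity.

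\begin{proposition}\label{prop:residue}
Let $p,q\in\CC[x,y]$ have bidegrees $(i_1,j_1)$ and $(i_2,j_2)$ and exactly $i_1j_2+i_2j_1$ common zeros $P \in \CC^2$. Then $J=p_xq_y-p_yq_x$ is nonzero at each of them, and $\sum_P h(P)/J(P)=0$ for every polynomial $h$ with $\deg_x h\leq i_1+i_2-2$ and $\deg_y h\leq j_1+j_2-2$.
\end{proposition}

\section{Linear Secure Distributed Matrix Multiplication}\label{sec:linear}

We use the linear model of \cite{framework,analog}. The matrix $A$ has row blocks $A_1,\dots,A_K$, the matrix $B$ has column blocks $B_1,\dots,B_L$, and the shares are
\begin{align*}
    (\hat A_1,\dots,\hat A_N)&=(A_1,\dots,A_K)F^\enc+(R_1,R_2,\dots)F^\sec,\\
    (\hat B_1,\dots,\hat B_N)&=(B_1,\dots,B_L)G^\enc+(S_1,S_2,\dots)G^\sec.
\end{align*}
The four generator matrices are fixed and have scalar entries. Any finite number of random matrices $R_j$ and $S_j$ is allowed. Worker $i$ returns $\hat A_i\hat B_i$.

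\begin{definition}
The scheme has \emph{recovery threshold} at most $R$, and tolerates $S=N-R$ stragglers, if for every set $T$ of $R$ workers and all $k,l$ there are scalars $\lambda_i$ such that
\begin{equation}\label{eq:decoder}
    A_kB_l=\sum_{i\in T}\lambda_i\hat A_i\hat B_i
\end{equation}
for all values of the blocks and the random matrices. It has \emph{decoding norm} at most $\Lambda$ if these can always be chosen with $\sum_i|\lambda_i|\leq\Lambda$. It is \emph{$(X,\delta)$-secure} if the mutual information between $A$ and any $X$ of its shares is at most $\delta$ nats per entry of $A$, for every distribution of $A$ with entries of modulus at most one, and likewise for $B$.
\end{definition}

Errors of size $\varepsilon$ in the responses thus cause an error of at most $\Lambda\varepsilon$ in the product.

Let $\cA,\cR,\cB,\cS$ be the row spaces of $F^\enc,F^\sec,G^\enc,G^\sec$, and put
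\begin{equation*}
    \cU=\cA+\cR,\qquad \cV=\cB+\cS,\qquad \cI=\cU\cS+\cR\cV.
\end{equation*}
The following conditions are standard over finite fields \cite{framework,function}, and leakage does not relax them.

\begin{lemma}\label{lem:conditions}
Suppose that a scheme can be decoded from all $N$ responses. Suppose also that it is $(X,\delta)$-secure over $\RR$ or $\CC$ for some $\delta<\infty$, or perfectly $X$-secure over a finite field. Then:
\begin{itemize}
    \item[(D)] $\dim\cA=K$, $\dim\cB=L$, and the multiplication map $\cA\otimes\cB\to\FF^N/\cI$ is injective.
    \item[(P)] $\cU|_T=\cR|_T$ and $\cV|_T=\cS|_T$ whenever $|T|\leq X$.
\end{itemize}
\end{lemma}

\begin{proof}
Compare coefficients in \eqref{eq:decoder}. The functional $\lambda$ vanishes on $\cI$. On the product of row $k'$ of $F^\enc$ and row $l'$ of $G^\enc$, it equals one if $(k',l')=(k,l)$ and zero otherwise. This gives (D). If $\cA|_T\not\subseteq\cR|_T$, then some linear combination of the shares in $T$ cancels the noise and equals a nontrivial combination of the $A_k$. For uniformly distributed $A$, the mutual information is then infinite over $\RR$ or $\CC$ and positive over a finite field. The same holds for $B$.
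\end{proof}

Condition (D) implies $\cA\cap\cR=\cB\cap\cS=0$ and $N\geq KL+\dim\cI$. Both conditions are preserved by field extensions, so we may assume that $\FF$ is infinite.

\begin{lemma}\label{lem:normal}
Assume (D), (P) and $K,L\geq X$. After deleting coordinates and replacing $\cR$ and $\cS$ by subcodes, we may assume in addition that:
\begin{enumerate}
    \item $\dim\cR=\dim\cS=X$, and both codes are spanned by vectors with no zero coordinate.
    \item The pairs $(\cU,\cS)$ and $(\cV,\cR)$ are nonsingular.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cR$ or $\cS$ vanishes at a coordinate, then so does $\cU\cV$ by (P), and we delete that coordinate. Next, suppose that $\dim\cR<X$, and let $T$ be an information set of $\cR$. By (P) for the sets $T\cup\{i\}$, a vector of $\cU$ that vanishes on $T$ is zero. Hence $\cU=\cR$, contrary to (D). So $\dim\cR\geq X$, and a generic $X$-dimensional subcode has the same restriction as $\cR$ to every set of at most $X$ coordinates. We replace $\cR$ by such a subcode and treat $\cS$ in the same way. This preserves (D) and (P), and it gives the first claim because $\FF$ is infinite.

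Let $Z$ be the zero set of a nonzero $s\in\cS$. Then $\dim\cV|_Z<X$. Indeed, otherwise $\cS|_T=\cV|_T=\FF^T$ for some $T\subseteq Z$ of size $X$, which is impossible because $\dim\cS=X$ and $s|_T=0$. Now let $u\in\cU$ satisfy $us=0$. Then $u$ is supported on $Z$, so $\dim u\cB<X\leq L$, and (D) forces $u\in\cR$. Thus the annihilator of $s$ in $\cU$ is contained in $\cR$.

Suppose that this annihilator contains some $u\neq0$. By the symmetric argument, $\cU$ has dimension less than $X$ on the zero set of $u$. The vectors of $\cU$ that vanish on this set therefore form a space of dimension at least $K+1>X$. They all annihilate $s$, so they lie in $\cR$, a contradiction. The pair $(\cV,\cR)$ is handled in the same way.
\end{proof}

\section{A Lower Bound on the Number of Workers}\label{sec:lower}

For any $r \in \cR$, the interference $\cI$ contains $\cU\cS$ and $r\cB$. It can therefore be small only if $\cU\cS$ is small or if these two codes have a large intersection. In both cases, we use (D) to find more independent vectors in $\cU\cU\cS$ than \cref{prop:product} allows.

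\begin{theorem}\label{thm:lower}
Let $X\geq2$ and $K,L>(X-1)^4$. Every linear scheme that is $(X,\delta)$-secure over $\RR$ or $\CC$ for some $\delta<\infty$, or perfectly $X$-secure over a finite field, has recovery threshold at least
\begin{equation*}
    N_0=(K+1)(L+1)+(X-1)^2.
\end{equation*}
\end{theorem}

\begin{proof}
If the recovery threshold is $R$, we keep only $R$ workers and apply \cref{lem:conditions,lem:normal}. Suppose that $R<N_0$. Then
\begin{equation}\label{eq:assume}
    \dim\cI\leq K+L+a^2.
\end{equation}
Fix $r\in\cR$ and $s\in\cS$ with no zero coordinate. The first two steps treat $X\geq3$, and the third treats $X=2$.

\emph{Step 1: the codes $\cU\cS$ and $\cR\cV$ are small.} Let $d=K+X$, let $m,\rho,\mu$ be as in \cref{prop:product}, and put $w=a(a-1)$. Let $\cB_1=\{b\in\cB: rb\in\cU\cS\}$ and $j=\dim\cB_1$. The subcode $\cU\cS+r\cB$ of $\cI$ has dimension $d+m+L-j$, so \eqref{eq:assume} gives
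\begin{equation}\label{eq:j}
    j\geq m-w+1.
\end{equation}
By (D), the code $\cA\cB_1+\cU\cS$ has dimension $Kj+d+m$. Multiplication by $r$ embeds it in $\cU\cU\cS$. Hence \cref{prop:product} gives
\begin{equation*}
    K(j-\rho)\leq X\rho+(X-3)m+\Psi(d,\mu).
\end{equation*}
We have $X\rho+(X-3)m=(2X-3)\rho+(X-3)\mu\leq X\mu$, because $\mu\geq(X-2)\rho$ and $X\geq3$. Together with \eqref{eq:j}, this yields
\begin{equation}\label{eq:gamma}
    \Gamma(\mu):=K(\mu-w+1)-X\mu-\Psi(d,\mu)\leq0.
\end{equation}
The function $\Gamma$ is concave. Also $m\leq ad$, so $\mu\leq(X-2)d$. At $\mu=w$ we have
\begin{equation*}
    \Gamma(w)\geq K-Xw-\tfrac12w(w+1)=K-\tfrac12(a^4+2a^2-3a)>0.
\end{equation*}
At $\mu=(X-2)d\geq d$ we have $\Psi(d,\mu)=d\mu-d(d-1)/2$, and so
\begin{equation*}
    \Gamma((X-2)d)=\tfrac12d(d-1)-2X(X-2)d-K(w-1)\geq\tfrac{d}{2}\bigl(K-(6a^2-3a-6)\bigr)>0.
\end{equation*}
Both estimates use $K>a^4$ and $a\geq2$. By concavity, \eqref{eq:gamma} forces $\mu\leq w-1$. The value $m=a^2$ would give $\mu=w$, so
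\begin{equation}\label{eq:small}
    m\leq a^2-1,\qquad \rho\leq X-2,\qquad \mu\leq w-1.
\end{equation}
Exchanging the two factors and using $L>a^4$, we also get $\dim\cR\cV\leq L+X+a^2-1$.

\emph{Step 2: the code $\cB$ contains a multiple of $\cR$.} By Step 1, $r\cB$ has codimension at most $a^2+a$ in $\cR\cV$. Extend $r$ to a basis $r,r_1,\dots,r_a$ of $\cR$. The requirements $r_tb\in r\cB$ for $t\in[a]$ impose at most $a^3+a^2<L$ linear conditions on $b\in\cB$, so they have a nonzero solution $b$. Then $b\cR=r\cB_2$ for a subcode $\cB_2$ of $\cB$, and $\dim\cB_2=X$ by nonsingularity. By (D),
\begin{equation*}
    \dim\cU\cU\cS\geq\dim s\cA\cR = \dim \cA\cR \geq\dim b\cA\cR=\dim\cA\cB_2=KX.
\end{equation*}
On the other hand, \cref{prop:product} and \eqref{eq:small} give
\begin{equation*}
    \dim\cU\cU\cS\leq a(K+X)+\tfrac12w(w-1)+(a-1)(a^2-1).
\end{equation*}
Therefore $K\leq a^3+1+w(w-1)/2\leq a^3+w^2/2=(a^4+a^2)/2$, which contradicts $K>a^4$.

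\emph{Step 3: the case $X=2$.} Divide $\cA,\cR$ by $r$ and $\cB,\cS$ by $s$, so that $r$ and $s$ become the all-one vector. Then $\cU+\cV\subseteq\cI$, and \eqref{eq:assume} shows that $\mathcal{E}=\cU\cap\cV$ has dimension at least $3$. Let $\alpha\colon\mathcal{E}\to\cA$ and $\beta\colon\mathcal{E}\to\cB$ be the projections along $\cR$ and $\cS$. Neither map is zero, since $\dim\cR=\dim\cS=2$. For $e,e'\in\mathcal{E}$, the identity $ee'=e'e$ and (D) give
\begin{equation*}
    \alpha(e)\otimes\beta(e')=\alpha(e')\otimes\beta(e).
\end{equation*}
Hence $\alpha$ and $\beta$ have the same kernel and have rank one. This kernel has dimension at least $2$ and lies in $\cR\cap\cS$, so $\cR=\cS$.

Before rescaling, this conclusion reads $s\cR=r\cS$. It holds for every $s\in\cS$ with no zero coordinate, so $\cR\cS=r\cS$. Take a nonzero $r'\in\cR$ that vanishes at the first coordinate. By nonsingularity, $r'\cS$ has dimension $2$ and therefore equals $r\cS$. But $r\cS$ does not vanish at the first coordinate, a contradiction.
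\end{proof}

\begin{remark}
The outer complexification of \cite{analog} replaces real matrices by complex matrices $A',B'$ and decodes $A'B'$ linearly from the products of their shares. This part of the protocol is a complex linear scheme with the same $K,L,X$ and the same workers. \Cref{thm:lower} therefore applies to every scheme of that form.
\end{remark}

\section{SDMM over Complex Numbers}\label{sec:complex}

From now on $K,L\geq2a$. In this section, we place the workers at the intersection points of two curves and decode with \cref{prop:residue}.

\subsection{Evaluation Points}

Put $\alpha_1=K+2-a$ and $\beta_1=L+2-a$, and let $\alpha_t=\beta_t=1$ for $2\leq t\leq a$. For numbers $\theta_t,\eta_t$ of modulus one, define
\begin{equation}\label{eq:curves}
    p=\prod_{t=1}^a(xy^{\alpha_t}-\theta_t),\qquad q=\prod_{t=1}^a(y-\eta_tx^{\beta_t}),\qquad \Delta=xy(p_xq_y-p_yq_x).
\end{equation}
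The bidegrees of $p$ and $q$ are $(a,K+1)$ and $(L+1,a)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:points}
The numbers $\theta_t,\eta_t$ can be chosen so that $p$ and $q$ have exactly $n=(K+1)(L+1)+a^2$ common zeros $P_i=(x_i,y_i)$, and
\begin{equation*}
    |x_i|=|y_i|=1,\qquad |x_i-x_j|,\,|y_i-y_j|\geq n^{-2}\quad(i\neq j),\qquad |\Delta(P_i)|\geq4^{-X}n^{-2}.
\end{equation*}
Moreover, the $y_i$ include the vertices of a regular polygon with $\alpha_1\beta_1+1$ vertices.
\end{lemma}

We regard Laurent polynomials as functions on these points and write $\langle h\rangle=\sum_ih(P_i)/\Delta(P_i)$. Let $\cP$ and $\cQ$ be the spans of the monomials $x^iy^j$ with $(i,j)$ in $[0,a]\times[1,K]$ and in $[1,L]\times[0,a]$, respectively. Put $e=x^ay^{K+1}$ and $e'=y^a$.

\begin{lemma}\label{lem:pairing}
If $f\in ce+\cP$ and $g\in c'e'+\cQ$ for scalars $c,c'$, then $\langle fg\rangle=cc'$.
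\end{lemma}

\begin{proof}
By \cref{prop:residue},
\begin{equation}\label{eq:box}
    \langle x^iy^j\rangle=0\quad\text{for }(i,j)\in[1,L+a]\times[1,K+a].
\end{equation}
In particular, $\langle\cP\cQ\rangle=0$. Expanding \eqref{eq:curves} gives $p=e+\theta+p^\circ$ and $q=e'+\eta x^{L+1}+q^\circ$, where $\theta,\eta$ are constants and $p^\circ,q^\circ$ involve only the monomials that define $\cP,\cQ$. As functions on the points, we therefore have $e\in-\theta+\cP$ and $e'\in-\eta x^{L+1}+\cQ$.

Let $x^iy^j$ be one of the monomials that define $\cQ$. If $j<a$, then $\langle ex^iy^j\rangle=0$ by \eqref{eq:box}. If $j=a$, then $\langle ex^iy^j\rangle=-\theta\langle x^iy^a\rangle=0$. Now let $x^iy^j$ be one of the monomials that define $\cP$. If $i>0$, then $\langle e'x^iy^j\rangle=0$. If $i=0$, then $\langle e'y^j\rangle=-\eta\langle x^{L+1}y^j\rangle=0$. It follows that $\langle fg\rangle=cc'\langle ee'\rangle$.

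To find the constant, note that
\begin{equation*}
    xp_x\in ae+\cP,\quad yp_y\in(K+1)e+\cP,\quad yq_y\in ae'+\cQ,\quad xq_x\in-(L+1)e'+\cQ.
\end{equation*}
Thus $n=\langle\Delta\rangle=(a^2+(K+1)(L+1))\langle ee'\rangle$, and $\langle ee'\rangle=1$.
\end{proof}

\subsection{Encoding and Decoding}

Write $p=\sum_{j=0}^{K+1}p_j(x)y^j$ and $q=\sum_{j=0}^{L+1}q_j(y)x^j$. For $k\in[K]$ and $l\in[L]$, define
\begin{equation}\label{eq:uv}
\begin{split}
    u_k&=\tfrac12p_k+\sum_{j>k}p_jy^{j-k}=-\tfrac12p_k-\sum_{j<k}p_jy^{j-k},\\
    v_l&=\tfrac12q_l+\sum_{j<l}q_jx^{j-l}=-\tfrac12q_l-\sum_{j>l}q_jx^{j-l}.
\end{split}
\end{equation}
The two expressions on each line agree at the points $P_i$, where they have modulus at most $2^a$. We encode complex blocks $A'_k,B'_l$ with random matrices $R'_j,S'_j$ as
\begin{equation*}
    f=\sum_{k=1}^KA'_ku_k+\sum_{j=0}^aR'_jx^j,\qquad g=\sum_{l=1}^LB'_lv_l+\sum_{j=0}^aS'_jy^j.
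\end{equation*}
Worker $i$ receives $f(P_i)$ and $g(P_i)$.

\paragraph{Scheme without stragglers} Let $k,k'\in[K]$. The first expression for $u_{k'}$ shows that $y^ku_{k'}\in\cP$ if $k<k'$, and that $y^ku_k\in e+\cP$. The second shows that $y^ku_{k'}\in\cP$ if $k>k'$. Also $y^kx^j\in\cP$ for $j\in[0,a]$. Hence $y^kf\in A'_ke+\cP$ entrywise. Similarly $x^lg\in B'_le'+\cQ$, where we use the first expression for $v_{l'}$ if $l\geq l'$ and the second if $l<l'$. By \cref{lem:pairing},
\begin{equation}\label{eq:decode}
    A'_kB'_l=\langle x^ly^kfg\rangle.
\end{equation}
This decodes the product from $N=n=N_0$ responses, with coefficients of modulus at most $4^Xn^2$.

\paragraph{Scheme with stragglers} Let $1\leq S\leq\max\{K,L\}$. By transposing, we may assume that $S\leq K$. Carry out the above construction with $L+1$ in place of $L$, so that $n=N_0+K+1$. Choose $\tau$ on the unit circle at distance at least $1/n$ from the $n$ points $-x_i^{-L}$. Then $\chi=x+\tau x^{L+1}$ satisfies $|\chi(P_i)|\geq1/n$. We spend the extra block on the constraint
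\begin{equation}\label{eq:constraint}
    B'_1+\tau B'_{L+1}=0.
\end{equation}
By \eqref{eq:decode}, $\langle\chi y^kfg\rangle=0$ for all $k\in[K]$. Consequently
\begin{equation}\label{eq:decode2}
    A'_kB'_l=\bigl\langle(x^ly^k-\chi y\,\omega(y))fg\bigr\rangle
\end{equation}
for every polynomial $\omega$ of degree less than $K$. Given any set $E$ of $K$ workers, let $\omega$ interpolate $x^ly^{k-1}/\chi$ on $E$, which is possible because the $y_i$ are distinct. Then \eqref{eq:decode2} does not use the responses from $E$.

We may therefore remove $K-S$ workers in advance. This leaves $N=N_0+1+S$ workers, any $N_0+1$ of whom suffice. The following lemma, proved in the appendix, says which workers to remove.

\begin{lemma}\label{lem:lagrange}
There is a set $E_0$ of $K-S$ workers such that, for every $E\supseteq E_0$ of size $K$, the Lagrange basis polynomials of $\{y_i:i\in E\}$ have modulus at most $16K^2n^4(2n^2)^{2S}$ at $y_1,\dots,y_n$.
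\end{lemma}

After removing $E_0$, the coefficients in \eqref{eq:decode2} have modulus at most $4^Xn^{O(S+1)}$.

\section{SDMM over Real Numbers}\label{sec:real}

As in complexification, we combine real blocks into complex blocks. However, we place each complex block and its conjugate in the same encoding function. The shares are then real up to a known phase, and no extra workers are needed.

\subsection{Real Shares}

For $|x|=|y|=1$, conjugating each factor in \eqref{eq:curves} gives $\overline p=\epsilon x^{-a}y^{-K-1}p$ for a constant $\epsilon$ of modulus one. Hence $\overline{p_j(x)}=\epsilon x^{-a}p_{K+1-j}(x)$, and \eqref{eq:uv} shows that
\begin{equation*}
    \overline{u_k}=-\epsilon x^{-a}u_{K+1-k}
\end{equation*}
at the points $P_i$. Choose $\xi_i$ with $\xi_i^2=x_i^{-a}$. The share $\hat A_i=\xi_if(P_i)$ is then real whenever
\begin{equation}\label{eq:symmetry}
    A'_{K+1-k}=-\epsilon\overline{A'_k}\quad\text{and}\quad R'_{a-j}=\overline{R'_j}\qquad\text{for all }k,j.
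\end{equation}

The first condition defines a real subspace of $\CC^K$ of dimension $K$ on which the Hermitian inner product is real. Let the rows of the unitary matrix $Q$ be an orthonormal basis of this subspace, and set $(A'_1,\dots,A'_K)=(A_1,\dots,A_K)Q$. In the same way, we obtain the $R'_j$ by a unitary transformation of $X$ real random matrices with independent $\mathcal{N}(0,\sigma^2)$ entries.

The polynomial $q$ has the same symmetry with $x$ and $y$ exchanged, so this also produces real shares $\hat B_i=\xi'_ig(P_i)$. In the scheme with stragglers, $B'_{L+1}$ is a unimodular multiple of $\overline{B'_1}$, so \eqref{eq:constraint} is one real condition. It leaves a real subspace of $\CC^{L+1}$ of dimension $L$, and we use an orthonormal basis of that subspace.

Each $A_kB_l$ is a combination of the products $A'_{k'}B'_{l'}$ whose coefficient vector has Euclidean norm one. By \eqref{eq:decode} or \eqref{eq:decode2}, it is a complex combination of the responses $\hat A_i\hat B_i$. The responses are real, so we may replace the coefficients by their real parts. We obtain a linear scheme over $\RR$. Since $n\leq2N$, its decoding norm is at most $4^XN^{O(S+1)}$.

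\subsection{Security Analysis}

We follow the Gaussian channel argument of \cite{analog}. Let $T$ be a set of $X$ workers. Up to unitary factors, $F^\sec_T$ is the Vandermonde matrix of the points $x_i$ with $i\in T$. Their Lagrange basis polynomials have modulus at most $(2n^2)^a$ on the unit circle. By Parseval's identity, $\lVert(F_T^\sec)^{-1}\rVert_F^2\leq X(2n^2)^{2a}$. Also $\lVert F_T^\enc\rVert_F^2\leq4^anX$. Therefore $H=F_T^\enc(F_T^\sec)^{-1}$ satisfies
\begin{equation*}
    \lVert H\rVert_F^2\leq X^2n(2n)^{4a}\leq X^2(4N)^{4X-3}.
\end{equation*}

At each position within the blocks, the view of $T$ is equivalent to $zH+\nu$. Here $z$ consists of the $K$ entries of $A$ at that position, and $\nu$ is independent Gaussian noise of variance $\sigma^2$. The mutual information is at most the expected relative entropy between the conditional distribution of the view and the distribution of the noise. This is the sum of $\EE\lVert zH\rVert_2^2/(2\sigma^2)$ over all positions. Since $\lVert z\rVert_2^2\leq K$, the leakage per entry is at most $\lVert H\rVert_F^2/(2\sigma^2)$. The same bound holds for $B$. For complex inputs and circularly-symmetric noise, it holds without the factor $1/2$. We have proved the following.

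\begin{theorem}\label{thm:upper}
Let $X\geq2$, $K,L\geq2X-2$, $0\leq S\leq\max\{K,L\}$ and $\delta>0$. Put $R=N_0$ if $S=0$ and $R=N_0+1$ otherwise. There is a linear scheme with real generator matrices and $N=R+S$ workers that can be decoded from any $R$ responses. It is $(X,\delta)$-secure over $\RR$ and over $\CC$ with Gaussian noise of variance
\begin{equation*}
    \sigma^2=\frac{1}{\delta}X^2(4N)^{4X-3}.
\end{equation*}
The columns of its generator matrices have norm at most $2^X\sqrt N$, and its decoding norm is at most $4^XN^{O(S+1)}$ with an absolute implied constant.
\end{theorem}

\begin{corollary}
Let $X\geq2$, $K,L>(X-1)^4$ and $0<\delta<\infty$. Over both $\RR$ and $\CC$, the least number of workers in an $(X,\delta)$-secure linear scheme without stragglers is exactly $N_0$. With $1\leq S\leq\max\{K,L\}$ stragglers, the least recovery threshold is $N_0$ or $N_0+1$.
\end{corollary}

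\begin{remark}\label{rem:cat}
The exponent of $N$ in the variance is about twice that of \cite{analog}. This loss disappears if $S=0$ and $a$ is coprime to $K+1$ and $L+1$. We may then take $p=x^ay^{K+1}-1$ and $q=y^a-x^{L+1}$, to which \cref{lem:pairing} and \eqref{eq:symmetry} apply unchanged. Both $x_i$ and $y_i$ run through the $N$th roots of unity, the $u_k$ and $v_l$ are monomials, and $|\Delta(P_i)|=N$. The noise variance of \cite{analog} suffices, and the coefficients in \eqref{eq:decode} have modulus $1/N$. This special case is a real form of the CAT scheme \cite{cat}.
\end{remark}

\begin{example}
Let $K=L=X=2$ and $\varphi_i=\pi i/10$ for $i\in[10]$. Up to scaling, \cref{rem:cat} gives the shares
\begin{align*}
    \hat A_i&=A_1\cos7\varphi_i+A_2\sin7\varphi_i+R_1\cos\varphi_i+R_2\sin\varphi_i,\\
    \hat B_i&=B_1\cos\varphi_i+B_2\sin\varphi_i+S_1\cos3\varphi_i+S_2\sin3\varphi_i.
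\end{align*}
The four desired products appear at the frequencies $6$ and $8$, and the interference appears at $0$, $2$, $4$ and $10$. A real discrete Fourier transform separates them. Ten workers are optimal by \cref{thm:lower}, whereas \eqref{eq:source} gives $14$ and $13$.
\end{example}

\section{Conclusion}

For $X\geq2$ and $K,L>(X-1)^4$, we showed that linear analog SDMM with the outer partitioning and no stragglers needs exactly $(K+1)(L+1)+(X-1)^2$ workers, and that real arithmetic suffices to attain this number. Some lower bound on $K$ and $L$ is necessary, since for $K=L=X$ there are schemes with $X^2+O(X^{4/3})$ workers \cite{byrne}. We do not know the exact range in which the formula holds. We also leave open whether stragglers force the additional response in \cref{thm:upper}, and whether general encodings with matrix coefficients can use fewer workers.

\appendix

In this appendix, we prove the estimate on products of codes and then the two lemmas on the evaluation points.

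\begin{proof}[Proof of \cref{prop:product}]
Call a set $T$ of coordinates \emph{independent} if $\cS|_T=\FF^T$. For a coordinate $i$ in such a set, let $\cS_i$ be the hyperplane of $\cS$ that vanishes at $i$, and put
\begin{equation*}
    \phi_\cU(i)=\dim\cU\cS-\dim\cU\cS_i.
\end{equation*}
We first show that
\begin{equation}\label{eq:fibres}
    \sum_{i\in T}\phi_\cU(i)\leq m\quad\text{if $T$ is independent and $|T|=X-1$.}
\end{equation}
Consider the map $\cU\cS\to\bigoplus_{i\in T}\cU\cS/\cU\cS_i$. If $s \in \cS$ is nonzero at $i$ and zero on the rest of $T$, then $\cU s$ maps onto the $i$th summand and to zero in the others. So the map is surjective. Its kernel contains $\cU s_0$ for a nonzero $s_0 \in \cS$ that vanishes on $T$, and $\dim\cU s_0=d$ by nonsingularity. This proves \eqref{eq:fibres}.

Let $W(\cU)$ be the maximum of $\sum_{i\in T}\phi_\cU(i)$ over the independent sets of size $X-2$. Write $\Phi(d,m)=(\rho+1)d+\Psi(d,\mu)$. We prove the stronger inequality
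\begin{equation}\label{eq:induction}
    \dim\cU\cU\cS+W(\cU)\leq\Phi(d,m)+(X-2)m
\end{equation}
by induction on $d$. For $d=0$, both sides are zero.

Let $d\geq1$, and let $T$ attain $W(\cU)$. Take a nonzero $u\in\cU$, a nonzero $s\in\cS$ that vanishes on $T$, and a coordinate $i$ at which $us$ is nonzero. Then $T\cup\{i\}$ is independent of size $X-1$. Let $\cU'$ be the hyperplane of $\cU$ that vanishes at $i$, so that $\cU=\cU'\oplus\FF u$. Denote its parameters by $m',\rho',\mu'$, and put
\begin{equation*}
    c=\dim\cU\cS-\dim\cU'\cS,\qquad \cS^*=\{s'\in\cS:us'\in\cU'\cS\}.
\end{equation*}
The space $\cS^*$ lies in $\cS_i$ and has codimension $c$ in $\cS$. In particular $1\leq c\leq X$, and $m'=m-c+1$.

We have $\cU\cU\cS=\cU'\cU'\cS+u\cU'\cS+u^2\cS$, where $u\cU'\cS^*\subseteq\cU'\cU'\cS$ and $u^2\cS^*\subseteq u\cU'\cS$. Hence
\begin{equation}\label{eq:increment}
    D:=\dim\cU\cU\cS-\dim\cU'\cU'\cS\leq\dim\cU'\cS-\dim\cU'\cS^*+c.
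\end{equation}
For $j\in T$, the code $\cU\cS_j$ contains $us$, which is nonzero at $i$, while $\cU'\cS_j$ vanishes at $i$. So $\dim\cU'\cS_j\leq\dim\cU\cS_j-1$, and
\begin{equation}\label{eq:monotone}
    \phi_{\cU'}(j)\geq\phi_\cU(j)-(c-1)\qquad(j\in T).
\end{equation}

Suppose first that $c=1$. Then $m'=m$ and $\cS^*=\cS_i$, so $D\leq\phi_{\cU'}(i)+1$. By \eqref{eq:fibres} for $\cU'$, some element of $T\cup\{i\}$ has $\phi_{\cU'}\leq\rho$. Removing this element and using \eqref{eq:monotone} gives $W(\cU')\geq W(\cU)+\phi_{\cU'}(i)-\rho$. Thus
\begin{equation*}
    D+W(\cU)-W(\cU')\leq\rho+1\leq\Phi(d,m)-\Phi(d-1,m),
\end{equation*}
and \eqref{eq:induction} follows from the induction hypothesis.

Suppose now that $c\geq2$, so that $m'<m$. By \eqref{eq:monotone}, $W(\cU)-W(\cU')\leq(X-2)(m-m')$. It remains to show that $D$ is at most
\begin{equation*}
    M:=\Phi(d,m)-\Phi(d-1,m')=\rho+1+(\rho-\rho')(d-1)+\Psi(d,\mu)-\Psi(d-1,\mu').
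\end{equation*}
If $\mu'<\mu$, then $\Psi(d,\mu)-\Psi(d-1,\mu')\geq\mu$, so
\begin{equation}\label{eq:M}
    M\geq m+1+(\rho-\rho')(d-1).
\end{equation}
If $\mu'=\mu$, then $\rho'<\rho$ and $\Psi(d,\mu)-\Psi(d-1,\mu)\geq\mu-d+1$. In both cases $M\geq m+1$.

If $c<X$, then $\cS^*\neq0$, and nonsingularity gives $\dim\cU'\cS^*\geq d-1$. By \eqref{eq:increment}, $D\leq m'+c=m+1\leq M$. If $c=X$, then $\rho'=\rho-1$ and $\mu'=\mu-(X-2)<\mu$. By \eqref{eq:increment} and \eqref{eq:M}, $D\leq d+m\leq M$.
\end{proof}

\begin{proof}[Proof of \cref{lem:points}]
Choose all $\theta_t$ and $\eta_t$ independently and uniformly on the unit circle. Factor $t$ of $p$ and factor $t'$ of $q$ have $n_{tt'}=\alpha_t\beta_{t'}+1$ common zeros. Their $x$-coordinates are the $n_{tt'}$th roots of $\theta_t\eta_{t'}^{-\alpha_t}$, and their $y$-coordinates are the $n_{tt'}$th roots of $\eta_{t'}\theta_t^{\beta_{t'}}$. Each of these two sets is a regular polygon whose vertices are at least $4/n$ apart. Furthermore, $\sum_{t,t'}n_{tt'}=n$.

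Consider two different pairs of factors. One of the two random numbers belonging to the first pair does not occur in the second. Conditioned on all the other random numbers, each polygon of the first pair is uniformly rotated, while those of the second are fixed. A uniform point of the circle lies within distance $\gamma$ of a given point with probability at most $\gamma/2$. The expected number of pairs of zeros whose $x$-coordinates or $y$-coordinates are closer than $n^{-2}$ is therefore at most $\binom n2n^{-2}<1/2$.

At a zero $P_i$ belonging to the pair $(t,t')$, differentiation gives $|\Delta(P_i)|=n_{tt'}\Pi_i$, where $\Pi_i$ is the product of the moduli of the other $2a-2$ factors. Conditioned on $\theta_t$ and $\eta_{t'}$, these moduli are independent and distributed as $|1-\zeta|$ for a uniform point $\zeta$ of the circle. We have $\EE|1-\zeta|^{-1/2}\leq\int_0^1(2z)^{-1/2}\,dz=\sqrt2$, so $\EE\sum_i\Pi_i^{-1/2}\leq2^{a-1}n$. By Markov's inequality, with probability at least $3/4$ every $\Pi_i$ is at least $4^{-X}n^{-2}$. All the claims thus hold together with probability at least $1/4$.
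\end{proof}

\begin{proof}[Proof of \cref{lem:lagrange}]
In the scheme with stragglers, $\alpha_1=K+2-a\geq K/2$ and $\beta_1=L+3-a\geq4$. So the $y_i$ contain a regular polygon with at least $2K$ vertices. Let $\zeta_1,\dots,\zeta_K$ be the $K$th roots of unity, and choose a vertex $z_j$ within angle $\pi/(2K)$ of each $\zeta_j$. We identify each worker with its point $y_i$. Let $E_1=\{z_1,\dots,z_K\}$, and let $E_0$ be any subset of $E_1$ of size $K-S$.

Let $y$ be one of the $y_i$, and let $\zeta_{j_0}$ be a root nearest to it. Then $\prod_{j\neq j_0}|y-\zeta_j|$ has the form $|\sin(K\varphi)/\sin\varphi|$ with $|\varphi|\leq\pi/(2K)$, so it lies between $2K/\pi$ and $K$. The $t$th nearest of the other roots is at distance at least $2t/K$ from $y$. Replacing it by the corresponding $z_j$ changes this distance by a factor between $1-\pi/(4t)$ and $1+\pi/(4t)$. The product of these factors over $t\in[K-1]$ lies between $1/(5K)$ and $K$. Therefore
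\begin{equation*}
    \tfrac18\leq\prod_{j\neq j_0}|y-z_j|\leq K^2.
\end{equation*}

Put $\Omega_E(y)=\prod_{z\in E\setminus\{y\}}|y-z|$. If $y\in E_1$, then $y=z_{j_0}$. Otherwise $n^{-2}\leq|y-z_{j_0}|\leq2$. In both cases $n^{-2}/8\leq\Omega_{E_1}(y)\leq2K^2$. A set $E\supseteq E_0$ of size $K$ arises from $E_1$ by at most $S$ exchanges, each of which changes $\Omega_E(y)$ by a factor between $(2n^2)^{-1}$ and $2n^2$. For $y\notin E$, the Lagrange basis polynomial of $z\in E$ thus has modulus
\begin{equation*}
    \frac{\Omega_E(y)}{|y-z|\,\Omega_E(z)}\leq16K^2n^4(2n^2)^{2S}
\end{equation*}
at $y$. For $y\in E$, its value is zero or one.
\end{proof}

\end{document}
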